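# On Optimal Rates of Convergence in Networked Control and the Sphere-Packing Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drift criteria can show that a networked control system is geometrically ergodic, but they do not say how fast it can be made to converge. We study this question for a controllable unstable linear plant, driven by i.i.d. noise with finite moments of all orders and controlled over a discrete memoryless channel with noiseless feedback and common randomness. Convergence is measured in the $V$-norm, and its exponential rate is optimized over all time-invariant policies and all $V$. Let $R$ be the sum of the logarithms of the moduli of the unstable eigenvalues. Excluding at most one value of $R$, we show that the optimal rate is positive exactly when $R$ is below capacity, and that it is at most the sphere-packing exponent at $R$. It equals this exponent at all $R$ for erasure channels and for channels with positive zero-error capacity. Equality also holds above the critical rate for every binary-input channel, and near capacity for every channel whose exponent is finite somewhere below capacity. It can fail at low rates. For a scalar plant and an erasure channel, we also find the exact tradeoff between the rate, the moments of the state and power-law noise tails.

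## I. Introduction and literature review

Drift criteria are the standard route to the stability of a Markov chain [1]. In networked control, useful information reaches the controller only at random times. This led Yüksel and Meyn [2] to criteria that require drift only along a sequence of stopping times. Zurkowski, Yüksel and Linder [3] studied rates of convergence under such criteria, because average-cost optimization and its approximation need a closed loop that reaches equilibrium quickly. As an application, they obtained geometric ergodicity for a scalar plant controlled over an erasure channel, under a mean-square condition. They also observed that the drift condition alone does not give the value of the rate.

Behind this work lies a design question: given the plant and the channel, how quickly can *any* policy bring the loop to equilibrium?

The known data-rate theorems decide whether stability is possible. The mean-square threshold is known for noiseless links [4] and erasure links [5]. Over noisy channels, moment stability under bounded noise is governed by the anytime capacity [6], and asymptotic mean stationarity by the Shannon capacity [7]. For a given chain, drift and minorization yield computable bounds on the rate [8], and sharp rates are available for stochastically ordered chains such as reflected random walks [9]. To our knowledge, the best rate over all coding and control policies has not been determined, even for the erasure channel.

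In this paper we show that for large classes of channels the answer is

$$\gamma^*=E_{\rm sp}(R),\qquad R=\sum_{|\lambda_i|>1}\log|\lambda_i|.$$

Here $\gamma^*$ is the best exponential rate in the $V$-norm, with feedback and common randomness, the $\lambda_i$ are the eigenvalues of the plant, and $E_{\rm sp}$ is the sphere-packing exponent of the channel. Section II gives the assumptions, and Corollary III.2 lists the channels and values of $R$ covered. For general channels at low $R$ we obtain only upper and lower bounds.

The exponent $E_{\rm sp}$ is familiar as a bound for block codes, without feedback [10] and with it [11]. Zong [12] has recently characterized the block error exponent with feedback. Sahai [13] showed that the fixed-delay exponent can exceed $E_{\rm sp}$, and his sharpest results also concern erasure channels and channels with positive zero-error capacity. These results do not settle our question. A block decoding error leaves the plant exponentially far from where the controller believes it to be. Moreover, a fixed block length makes the closed loop periodic, so that it does not converge at all.

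Our upper bound follows from the volume growth of the sublevel sets of $V$, together with an inequality of the kind Arıkan used for guessing [14]. The lower bound has three parts. A specially chosen random block length removes the slow oscillating modes. A feedback code controls both the probability and the size of decoding errors. Subtractive dither [15] erases the past after a correct decoding. The code draws on random coding for lists [10], confirmation signals [16] and backtracking in trees [17]. Earlier feedback codes for control include [18] and [19].

The paper proceeds as follows. Section II introduces the model and the channel exponents. Section III states and proves the main theorem. Section IV returns to the erasure channel example of [3].

## II. Markov Chains, Channels, and Rates of Convergence

### A. Preliminaries

Logarithms are natural, and $K$ denotes a finite constant whose value may change from line to line. The plant is

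$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^d. \tag{1}$$

We assume that $(A,B)$ is controllable and that $R=\sum_{|\lambda_i|>1}\log|\lambda_i|>0$, with eigenvalues of $A$ counted with multiplicity. The $w_t$ are i.i.d. with finite moments of all orders, for instance Gaussian. The moment assumption is relaxed in Section IV.

The channel is memoryless, with finite alphabets $\mathcal X$ and $\mathcal Y$. Input $q_t=q$ produces output $y_t=y$ with probability $W_q(y)$. The capacity is $C$.

**Definition II.1.** A *policy* consists of an encoder memory $m_t$ and a controller memory $c_t$, with values in standard Borel spaces $\mathsf M$ and $\mathsf C$, and measurable maps

$$q_t=F_1(z_t,\omega_t),\quad m_{t+1}=F_2(z_t,y_t,\omega_t),\quad (u_t,c_{t+1})=F_3(c_t,y_t,\omega_t). \tag{2}$$

Here $z_t=(x_t,m_t,c_t)$. The common randomness $\omega_t$ is i.i.d., uniform on $[0,1]$, and independent of the initial state and the plant and channel noise.

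The encoder thus has feedback and sees the controller memory, while the controller learns about the plant only through the channel. Adaptive quantizers as in [2], [3], [7] are policies in this sense. The process $\{z_t\}$ is a Markov chain on $\mathsf Z=\mathbb R^d\times\mathsf M\times\mathsf C$. We write $P$ for its kernel.

### B. Rates of convergence

For measurable $V:\mathsf Z\to[1,\infty)$, let $\|\mu\|_V=\sup_{|f|\le V}|\mu(f)|$.

**Definition II.2.** A kernel $P$ *has rate* $\gamma>0$ if there are such a $V$, a probability measure $\pi$ with $\pi(V)<\infty$, and a constant $K$ such that

$$\|P^n(z,\cdot)-\pi\|_V\le Ke^{-\gamma n}V(z)\qquad\text{for all }z\in\mathsf Z,\ n\ge0. \tag{3}$$

The *optimal rate* $\gamma^*$ is the supremum of these $\gamma$ over all policies, or zero if there are none.

Property (3) is $V$-uniform ergodicity. It is the conclusion of the geometric drift theorem [1, Chs. 15–16], and it expresses a spectral gap in a weighted supremum norm [20]. It implies convergence in total variation at the same rate. Our upper bounds concern (3). We make no such claim for total variation estimates with an arbitrary state-dependent constant.

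For every measurable set $D$, (3) gives

$$P^n(V1_D)\le Ke^{-\gamma n}V+\pi(V1_D). \tag{4}$$

### C. Channel exponents

Given $\rho\ge0$, we always write $s=1/(1+\rho)$. For a nonnegative function or vector $f$, let $\|f\|_s$ be $(\int f^s)^{1/s}$ or $(\sum_i f_i^s)^{1/s}$. Gallager's function and the sphere-packing exponent are

$$E_0(\rho)=\max_Q\Big[-\log\sum_y\Big(\sum_qQ(q)W_q(y)^s\Big)^{1/s}\Big],\qquad E_{\rm sp}(R)=\sup_{\rho\ge0}\,[E_0(\rho)-\rho R]. \tag{5}$$

For each input law $Q$, the first bracket is analytic, concave and nondecreasing in $\rho$. It vanishes at zero, where its slope is the mutual information [10, Sec. 5.6]. Hence $E_0(\rho)/\rho$ is nonincreasing, with limit $C$ at zero and a limit $R_\infty$ at infinity. The exponent $E_{\rm sp}$ is infinite below $R_\infty$ and zero from $C$ on. If some output is possible under every input, then $R_\infty=0$. For $R$ at or above the *critical rate*, the supremum in (5) is attained in $[0,1]$.

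For $0<a\le1/2$ define

$$G(a)=\max_{q,q'}\Big[-\log\frac12\sum_y\big(W_q(y)^aW_{q'}(y)^{1-a}+W_q(y)^{1-a}W_{q'}(y)^a\big)\Big]. \tag{6}$$

Let $(X,X')$ be a maximizing pair, put in uniformly random order. Then

$$\mathbb E\sum_yW_X(y)^bW_{X'}(y)^{1-b}\le e^{-G(a)},\qquad a\le b\le1-a, \tag{7}$$

because the left side is convex in $b$ and symmetric about $1/2$. We have $G=\infty$ exactly when two inputs have disjoint supports, that is, when the zero-error capacity is positive. The zero-error feedback capacity $C_{0f}$ equals $R_\infty$ in that case and is zero otherwise; see [21] and [13, Sec. II].

Finally, for integers $L\ge3$ put

$$\Theta_L=\min\big\{(1-1/L)E_0(L-1),\ G(1/L)\big\},\qquad \Theta=\sup_{L\ge3}\Theta_L. \tag{8}$$

Note that $\Theta>0$ whenever $C>0$.

## III. Optimal Rates of Convergence over a Noisy Channel

### A. A general result on the optimal rate

**Theorem III.1.** *Under the assumptions of Section II-A, if $R\ne R_\infty$, then*

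$$\sup_{\rho\ge0}\big[\min\{E_0(\rho),\Theta\}-\rho R\big]\ \le\ \gamma^*\ \le\ \min\{E_{\rm sp}(R),\,2G(1/2)\}. \tag{9}$$

The proof occupies Sections III-B to III-E. We first draw the consequences.

**Corollary III.2.** *Under the same assumptions, $\gamma^*>0$ if and only if $R<C$, and $\gamma^*=\infty$ if and only if $R<C_{0f}$. Moreover,*

$$\gamma^*=E_{\rm sp}(R)$$

*in each of the following cases:*

*(i) the channel is an erasure channel or has positive zero-error capacity;*

*(ii) the channel has two inputs and $R$ is at least the critical rate;*

*(iii) $R_\infty<C$ and $R\ge R_1$, where $R_1<C$ depends only on the channel.*

*Proof.* If $R<C$, every small $\rho>0$ satisfies $\rho R<E_0(\rho)\le\Theta$, so $\gamma^*>0$. If $R\ge C$, then $E_{\rm sp}(R)=0$. If the zero-error capacity is zero, then $G(1/2)$ is finite, and so is $\gamma^*$. The rest of the statement about $\gamma^*=\infty$ follows from (i).

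(i) With positive zero-error capacity, $G=\infty$ and $E_0(\rho)\ge\rho\log2$, so $\Theta=\infty$. An erasure channel with $k$ inputs and success probability $p$ has $E_0(\rho)=-\log(1-p+pk^{-\rho})$ and $G\equiv-\log(1-p)$. Hence $\Theta_L\to\sup E_0$ as $L\to\infty$. In both cases the left side of (9) is $E_{\rm sp}(R)$.

(ii) It suffices to show that $\Theta_4\ge E_0(1)$. Put $b=\sum_y\sqrt{W_0W_1}$ and $u=(1+b)/2$, so that $u=e^{-E_0(1)}$. By the Cauchy–Schwarz inequality,

$$g:=\sum_y(W_0W_1)^{1/4}\,\frac{\sqrt{W_0}+\sqrt{W_1}}2\le\sqrt{bu}\le\frac{b+u}2\le u.$$

Thus $G(1/4)\ge E_0(1)$. The uniform input gives

$$e^{-E_0(3)}\le\frac{1+4g+3b}8\le\frac{3u-1}2\le u^{3/2}.$$

Hence $\frac34E_0(3)\ge E_0(1)$ as well.

(iii) Choose $\rho_1>0$ with $E_0(\rho_1)\le\Theta$, and put $R_1=E_0(\rho_1)/\rho_1$. For $R\ge R_1$ and $\rho\ge\rho_1$ we have $E_0(\rho)-\rho R\le0$. The left side of (9) is therefore $E_{\rm sp}(R)$. Suppose that $R_1=C$, and take $Q$ optimal at $\rho_1$. By concavity, the first bracket in (5) equals $\rho C$ on $[0,\rho_1]$, and by analyticity it does so everywhere. This gives $R_\infty=C$, a contradiction. ∎

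**Remark III.1.** Some restriction is necessary. Consider the ternary channel with $W_q(y)=1/2$ for $y\ne q$. For $R<\log(3/2)$ it has $E_{\rm sp}(R)=\infty$, whereas (9) gives $\gamma^*\le\log4$.

### B. Upper bounds

Fix a policy that satisfies (3). No assumption on the moments of the noise is used in this subsection. Let $\xi$ be the spectral projection of $x$ onto the strictly unstable subspace, and let $A_u$ be the restriction of $A$ to that subspace. Then $|\det A_u|=e^R$. We write $|D|$ for Lebesgue measure in this subspace.

The bound by $E_{\rm sp}$ is trivial for $R<R_\infty$. The next result covers the other case.

**Proposition III.3.** *If $R>R_\infty$, then $\gamma\le E_{\rm sp}(R)$.*

*Proof.* Call a finite measure on $\mathsf Z$ *diffuse* if the controller memory is almost everywhere constant under it and its $\xi$-marginal has a density. Let $N(r)$ be the supremum of $|D|$ over all $D$ such that some diffuse probability measure carried by $\{V\le r\}$ makes $\xi$ uniform on $D$. Put $N(r)=0$ if there is no such $D$. Since $V$ is finite, $N(r)>0$ for large $r$. Define

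$$\kappa=\limsup_{r\to\infty}\frac{\log N(r)}{\log r}\ge0.$$

*Step 1: $N$ and $\kappa$ are finite.* Choose a ball $\mathcal B$ with $\pi(\xi\in\mathcal B)\ge3/4$. Start the chain from a measure as in the definition of $N(r)$. By (3), $\xi_n\in\mathcal B$ with probability at least $1/2$ at a time $n=\gamma^{-1}\log r+O(1)$. Given the sequences $\omega$ and $w$, there are at most $|\mathcal Y|^n$ control sequences. Each brings a set of values of $\xi_0$ of volume at most $|\mathcal B|$ into $\mathcal B$. Hence $N(r)\le2|\mathcal Y|^n|\mathcal B|$, which grows polynomially in $r$.

*Step 2: $V$ dominates the spread of $\xi$.* Fix $\rho>0$ with $\rho\kappa<1$. We claim that every diffuse $\mu$, with $\xi$-density $f$, satisfies

$$\|f\|_s\le K\mu(V). \tag{10}$$

Let $\mu_i$ be the restriction of $\mu$ to $\{2^i\le V<2^{i+1}\}$, and let $f_i$ be its $\xi$-density. For $D\subset\{f_i>0\}$ of finite positive volume, multiply $\mu_i$ by $1_D(\xi)/(|D|f_i(\xi))$. The result is a diffuse probability measure under which $\xi$ is uniform on $D$. Thus $|\{f_i>0\}|\le N(2^{i+1})$. Hölder's inequality and $1-s=\rho s$ give

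$$\int f^s\le\sum_{i\ge0}\int f_i^s\le\mu(V)^s\sum_{i\ge0}\big(2^{-i}N(2^{i+1})^\rho\big)^s.$$

The series converges because $\rho\kappa<1$. This proves (10).

*Step 3: the spread cannot shrink too quickly.* Start as in Step 1 and condition on $\omega$ and $w$. The law of $z_t$ restricted to a given output history is then diffuse. Its $\xi$-density $f$ vanishes off a set of finite volume. Suppose that $f\neq0$, and split $f=\sum_qf_q$ according to the next channel input.

After output $y$, the new density $f^y$ is the image of $\sum_qf_qW_q(y)$ under an affine map with Jacobian $e^R$. Such a map multiplies $\|\cdot\|_s$ by $e^{\rho R}$. By concavity,

$$\int\Big(\sum_qf_qW_q(y)\Big)^s\ge\|f\|_s^s\sum_qQ(q)W_q(y)^s,\qquad Q(q)=\frac{\int_{f>0}f^{s-1}f_q}{\int f^s}.$$

Since $Q$ is a probability vector,

$$\sum_y\|f^y\|_s\ge e^{\rho R-E_0(\rho)}\|f\|_s. \tag{11}$$

*Step 4: conclusion.* The initial density has $\|f\|_s=|D|^\rho$. Iterate (11), apply (10) to each output history, and average over $\omega$ and $w$. With (4), this gives

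$$N(r)^\rho\,e^{-n(E_0(\rho)-\rho R)}\le K(re^{-\gamma n}+1)\qquad\text{for all }r,n. \tag{12}$$

If $\kappa=0$, letting $n\to\infty$ shows that $E_0(\rho)\ge\rho R$ for every $\rho$. This contradicts $R>R_\infty$, so $\kappa>0$. Now take $n=\lceil\gamma^{-1}\log r\rceil$ in (12) and let $r\to\infty$. We obtain $\gamma\rho\kappa\le E_0(\rho)-\rho R$. Letting $\rho\uparrow1/\kappa$ yields

$$\gamma\le E_0(1/\kappa)-R/\kappa\le E_{\rm sp}(R). \tag{13}$$

∎

**Proposition III.4.** *We have $\gamma\le2G(1/2)$.*

*Proof.* Define a sub-Markov kernel $\bar P$ on pairs of states with equal controller memories. Both states use the same $\omega$, $w$ and $y$. The output $y$ has weight $\sqrt{W_q(y)W_{q'}(y)}$, where $q,q'$ are the two inputs. This kernel has mass at least $e^{-G(1/2)}$. It keeps the controller memories equal and multiplies $\xi-\xi'$ by $A_u$. By the Cauchy–Schwarz inequality, for $f,f'\ge0$,

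$$\bar P^n\sqrt{f\otimes f'}\le\sqrt{P^nf\otimes P^nf'}.$$

Fix $n$. By (4), there is a ball $\mathcal B$ such that $D=\{\xi\notin\mathcal B\}$ satisfies $P^n(V1_D)\le Ke^{-\gamma n}V$. Also $P^nV\le KV$. Neither constant depends on $n$.

The pairs with $\inf_{t\ge0}|A_u^t(\xi-\xi')|>\operatorname{diam}\mathcal B$ form a nonempty set that $\bar P$ does not leave. At least one member of each such pair lies in $D$. On this set,

$$\bar V:=\sqrt{V\otimes V}\le\sqrt{V1_D\otimes V}+\sqrt{V\otimes V1_D},$$

and therefore $\bar P^n\bar V\le2Ke^{-\gamma n/2}\bar V$. Iterate this $k$ times, use $\bar V\ge1$, take $k$th roots and let $k\to\infty$. The result is $e^{-nG(1/2)}\le2Ke^{-\gamma n/2}$. Now let $n\to\infty$. ∎

### C. A random-time criterion with an explicit rate

Contraction over blocks need not give the same rate in real time, because the chain also remembers its position in the block. We show that a suitable law for the block length removes this obstacle, however long the blocks must be.

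**Theorem III.5.** *For every $\gamma>0$ and integer $\ell_0\ge2$, there is a probability law $g$ with finite support in $\{\ell_0,\ell_0+1,\dots\}$ that has the following property.*

*Let $P$ be a Markov kernel on $\mathsf Z$, and let $V:\mathsf Z\to[1,\infty)$ satisfy $PV\le KV$. Let $\mathsf Z_0$ be a measurable set such that $\tau=\min\{t\ge1:z_t\in\mathsf Z_0\}$ is bounded, uniformly in the initial state. Suppose that $\tau$ has law $g$ from every $z\in\mathsf Z_0$. Suppose also that, for $\ell$ in the support of $g$, the law $P_\ell(z,\cdot)$ of $z_\tau$ given $\tau=\ell$ satisfies*

$$\|P_\ell(z,\cdot)-\nu_\ell\|_V\le\tfrac12e^{-\gamma\ell}V(z),\qquad z\in\mathsf Z_0, \tag{14}$$

*where the $\nu_\ell$ are probability measures on $\mathsf Z_0$. Then $P$ satisfies (3) with this $\gamma$ and $V$.*

*Proof.* We first construct $g$. Let

$$T(\zeta)=\exp\Big(\sum_{k=1}^{\ell_0-1}\frac{\zeta^k}k\Big)=\sum_{n\ge0}T_n\zeta^n.$$

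This is the classical generating function of permutations whose cycles are shorter than $\ell_0$ [22]. Its coefficients are nonnegative. The identity $((1-\zeta)T)'=-\zeta^{\ell_0-1}T$ gives $n(T_{n-1}-T_n)=T_{n-\ell_0}$ for $n\ge1$, where $T_n=0$ for $n<0$. Hence $(T_n)_{n\ge0}$ is nonincreasing and equals one for $n<\ell_0$.

The function $T$ is entire and has no zeros. Therefore some partial sum $\sum_{n<\ell_1}T_n\zeta^n$, with $\ell_1\ge\ell_0$, has no zeros in the disc $|\zeta|\le e^\gamma$. Define $g$ by $\sum_{\ell>n}g(\ell)=T_n1\{n<\ell_1\}$. Its generating function satisfies

$$1-\hat g(\zeta)=(1-\zeta)\sum_{n<\ell_1}T_n\zeta^n.$$

Thus the only zero of $1-\hat g$ in the closed disc is a simple zero at $1$.

Now let kernels act on complex functions with norm $\sup|f|/V$. On functions over $\mathsf Z_0$, write

$$\sum_\ell g(\ell)\zeta^\ell P_\ell=\mathcal N(\zeta)+\mathcal D(\zeta),\qquad \mathcal N(\zeta)f=\sum_\ell g(\ell)\zeta^\ell\nu_\ell(f).$$

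These operators are bounded, by (14) and $PV\le KV$. The range of $\mathcal N$ consists of constants, and $\mathcal D$ annihilates constants. Hence $\mathcal D\mathcal N=0$ and $\mathcal N^2=\hat g\mathcal N$. By (14), $\|\mathcal D\|\le1/2$ on the closed disc. Consequently

$$(\mathrm{Id}-\mathcal N-\mathcal D)^{-1}=\Big(\mathrm{Id}+\frac{\mathcal N}{1-\hat g}\Big)(\mathrm{Id}-\mathcal D)^{-1}.$$

Put $\mathcal Jf(z)=\mathbb E_z\sum_{t<\tau}\zeta^tf(z_t)$ and $\mathcal Hf(z)=\mathbb E_z[\zeta^\tau f(z_\tau)]$. Both are polynomials in $\zeta$ with bounded operators as coefficients. Decomposing at the visits to $\mathsf Z_0$ gives, for small $|\zeta|$,

$$\sum_{n\ge0}\zeta^nP^nf=\mathcal Jf+\mathcal H(\mathrm{Id}-\mathcal N-\mathcal D)^{-1}\big(\mathcal Jf|_{\mathsf Z_0}\big). \tag{15}$$

The operator on the right is holomorphic near the closed disc, apart from a polar term $\Pi/(1-\zeta)$. Each $\Pi f$ is constant, because $\mathcal H$ preserves constants at $\zeta=1$. Cauchy's estimate gives $\|P^n-\Pi\|\le Ke^{-\gamma n}$. In particular, $P^n(z,\cdot)$ converges in the $V$-norm to a probability measure $\pi$ that does not depend on $z$, and (3) follows. ∎

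### D. Feedback codes that control the size of an error

Let $p$ be a vector of message weights, and suppose that message $i$ is assigned the input $q_i$. The weights after output $y$ are $p^y_i=p_iW_{q_i}(y)$. We first construct a potential for a search among $M$ messages.

**Lemma III.6.** *Let $L\ge3$, $0<\rho\le L-1$ and $\theta_1<\min\{E_0(\rho),G(1/L)\}$. There is $c>0$ such that, for every $M\ge2$, some nondecreasing function $\psi$ on $[0,\infty)^M$ has the following properties. First,*

$$c\sqrt{\|p\|_s\|p^-\|_s}\le\psi(p)\le\|p\|_s, \tag{16}$$

*where $p^-$ is $p$ with a largest entry deleted. Second, for every $p$, some assignment of inputs gives*

$$\sum_y\psi(p^y)\le e^{-\theta_1}\psi(p). \tag{17}$$

*Proof.* Let $f_i=p_i^s$, and let $e_k$ be the $k$th elementary symmetric polynomial. For a small $\eta\in(0,1)$ put

$$\phi_k(p)=e_k(f)^{1/(sk)},\qquad \psi=\frac1L\sum_{k=2}^L\eta^{L-k}\phi_k.$$

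Assume $p\ne0$. Order the entries so that $f_1\ge f_2\ge\cdots$, and let $r_k=\sum_{i\ge k}f_i$. Then

$$r_1\cdots r_k/k!\le e_k(f)\le r_1\cdots r_k. \tag{18}$$

The lower bound holds because deleting any $i-1$ entries leaves a sum of at least $r_i$. The upper bound holds because the $i$th smallest index of a subset is at least $i$. These bounds give (16).

Fix a small $\delta\in(0,1)$, and let $k_*$ be the largest $k\le L$ with $r_k\ge\delta r_1$.

If $k_*=L$, draw the inputs independently from a law $Q$ attaining $E_0(\rho)$. Since $e_L$ is multilinear and $sL\ge1$, Jensen's inequality gives

$$\mathbb E\sum_y\phi_L(p^y)\le\phi_L(p)\sum_y\Big(\sum_qQ(q)W_q(y)^s\Big)^{1/s}=e^{-E_0(\rho)}\phi_L(p).$$

If $k_*<L$, take $(X,X')$ as in (7) with $a=1/L$. Assign $X$ to message 1 and $X'$ to the others. For $k_*\le k\le L$, (18) gives $e_k(f_2,f_3,\dots)\le r_2\cdots r_{k+1}\le L!\,\delta\,e_k(f)$. Hence

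$$\phi_k(p^y)\le\big(W_X(y)^sW_{X'}(y)^{s(k-1)}+L!\,\delta\big)^{1/(sk)}\phi_k(p).$$

By (7), we can fix $\delta$ so that the expected sum of these factors over $y$ is less than $e^{-\theta_1}$ for all $2\le k\le L$.

In both cases, the terms of $\psi$ with $k\ge k_*$ contract by a fixed factor below $e^{-\theta_1}$. By (18), $\phi_{k_*}(p)\ge(\delta/L)^{1/s}\|p\|_s$. So the terms with $k<k_*$ contribute at most $|\mathcal Y|L\eta(L/\delta)^{1/s}\psi(p)$ to $\sum_y\psi(p^y)$. For small $\eta$, chosen independently of $M$, (17) holds in expectation. It therefore holds for some assignment. ∎

The plant state is unbounded, so we need infinitely many messages and a measure of the size of an error. An *$M$-ary tree* on a countable message set is a sequence of partitions into *cells* of levels $0,1,2,\dots$. The cells of level zero are singletons. Each cell of level $j\ge1$ is the union of $M$ cells of level $j-1$, its *children*. Any two messages lie in a common cell. Write $I^{(k)}$ for the $k$th ancestor of $I$, with $I^{(0)}=I$.

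Given exponents $0<\sigma<\bar\sigma$, the cost of declaring a cell $I$ of level $j$ when the message is $m$ is

$$v(m,I)=M^{\sigma j+\bar\sigma k},\qquad k=\min\{i\ge0:m\in I^{(i)}\}. \tag{19}$$

A *code of length $n$* chooses each input from the message and the past outputs, and declares a cell $\hat I$ after $n$ outputs. A *randomized code* is a code drawn by common randomness.

**Proposition III.7.** *Let $L\ge3$, $0<\rho\le L-1$, $\sigma>\rho$, $\bar\sigma=\sigma L/(L-1)$ and $0<\theta<\min\{E_0(\rho),\Theta_L\}$. For every sufficiently large $M$ there is a constant $K$ with the following property. For every cell $I_0$ and every $n\ge1$, some randomized code of length $n$ satisfies*

$$\mathbb E_m\big[v(m,\hat I)\,1\{\hat I\ne\{m\}\}\big]\le Ke^{-\theta n}v(m,I_0)\qquad\text{for all messages }m. \tag{20}$$

*Proof.* Fix $\theta_1$ with $\theta<\theta_1<\min\{E_0(\rho),\Theta_L\}$, and take $\psi$ from Lemma III.6. Put

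$$a=1/L,\qquad \lambda=a/(1-a),\qquad \Lambda=M^{\sigma-\rho}.$$

Note that $\bar\sigma(1-a)=\sigma$. A constant $\epsilon\in(0,1)$ will be fixed in Step 3, independently of $M$.

*Step 1: the potential.* Let $p$ be a nonzero, finitely supported weight vector on the messages. For a cell $I$ of level $j$, let $p_I$ be its total weight. Let $Y_I$ be the $\|\cdot\|_s$-norm of the vector of weights of its $M-1$ siblings, and put

$$S_I=\sum_{k\ge0}M^{\bar\sigma k}Y_{I^{(k)}}=Y_I+M^{\bar\sigma}S_{I^{(1)}}.$$

For $j\ge1$, let $\psi_I$ be $\psi$ evaluated at the weights of the children of $I$. Define

$$\Psi_I=M^{\sigma(j-1)}(\Lambda\psi_I+4p_I),\qquad \Gamma_I=\Lambda^{5/4}M^{\sigma j}\big(p_I^aS_I^{1-a}+S_I\big),$$

except that $\Psi_I=0$ when $j=0$. The first quantity measures the uncertainty inside $I$. The second measures the danger that the message is outside $I$. Set

$$U_I=\epsilon\Psi_I+\Psi_I^{1-\lambda}\Gamma_I^\lambda+\epsilon\Gamma_I,\qquad U(p)=\min_IU_I(p), \tag{21}$$

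and $U(0)=0$.

For vectors with at most $M$ entries, $\|\cdot\|_1\le\|\cdot\|_s\le M^\rho\|\cdot\|_1$. Hence $\Psi_I\le2M^{\sigma j}p_I$ once $M^\sigma\ge4$. Also, $M^{\sigma j}S_I$ is within $M$-dependent factors of $\sum_{m\notin I}p_mv(m,I)$. Since $\epsilon(\Psi_I+\Gamma_I)\le U_I\le2(\Psi_I+\Gamma_I)$, we obtain

$$K^{-1}\sum_{m:\{m\}\ne I}p_mv(m,I)\le U_I(p)\le K\sum_mp_mv(m,I), \tag{22}$$

with $K$ independent of $p$ and $I$. For each $m$, the sublevel sets of $v(m,\cdot)$ are finite. Thus the minimum in (21) is attained.

*Step 2: properties of a minimizing cell.* We claim that, for large $M$, every minimizing $I$ satisfies:

(a) $S_I\le\epsilon p_I$, and in particular $p_I>0$;

(b) if $j\ge1$ and $\Gamma_I\le\Psi_I$, then $4p_I\le\epsilon\Lambda\psi_I$.

In this step, $O$ and $o$ refer to $M\to\infty$ with $\epsilon$ fixed. They are uniform in $p$ and $I$.

Suppose that (a) fails, and let $J$ be the parent of $I$. Then $p_J\le p_I+Y_I$ and $S_J=M^{-\bar\sigma}(S_I-Y_I)$. The arithmetic–geometric mean inequality gives $Y_I^a(S_I-Y_I)^{1-a}\le(1-a)S_I$. Therefore

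$$\Gamma_J\le\Lambda^{5/4}M^{\sigma j}\big(p_I^aS_I^{1-a}+(1-a+M^{\sigma-\bar\sigma})S_I\big).$$

Since $p_I<S_I/\epsilon$, for large $M$ this is at most $(1-\delta')\Gamma_I$, where $\delta'>0$ depends only on $a$ and $\epsilon$. Also, $\Psi_J=O(\Lambda M^{\sigma j}S_I)=o(\Gamma_I)$ by (16). Thus $U_J<\epsilon\Gamma_I\le U_I$, a contradiction.

Suppose that (b) fails, and let $J$ be a heaviest child of $I$. With $H=M^{\sigma(j-1)}p_I$, we have $4H\le\Psi_I=O(H)$ and $\Psi_J\le2H\le\Psi_I/2$. The lower bound in (16) gives $Y_J=O(\Lambda^{-2}p_I)$.

Put $S'=M^{\bar\sigma}S_I$. From $\Gamma_I\le\Psi_I$ we get $\Lambda^{5/4}(S'/p_I)^{1-a}=O(1)$, so $\Lambda^{5/4}S'=o(p_I)$. Since $S_J=Y_J+S'$,

$$\Gamma_J\le\Lambda^{5/4}M^{\sigma(j-1)}\big(p_I^aS'^{\,1-a}+p_I^aY_J^{1-a}+Y_J+S'\big)\le\Gamma_I+o(H).$$

Here we used $2(1-a)\ge4/3>5/4$. It follows that $U_J\le U_I-\epsilon\Psi_I/2+o(\Psi_I)<U_I$, again a contradiction.

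*Step 3: drift.* We show that, for every $p$, some assignment of inputs gives

$$\sum_yU(p^y)\le e^{-\theta}U(p). \tag{23}$$

Let $I$ be a minimizing cell, and drop it from the notation for $\psi,\Psi,\Gamma$. A superscript $y$ means evaluation at $p^y$. All these quantities are nondecreasing in $p$, so we may assume $U(p)>0$. It suffices to bound $\sum_yU_I(p^y)$.

All messages outside $I$ will be given one common input $X'$, so that $S_I^y=W_{X'}(y)S_I$. By (a),

$$\Gamma^y\le\big((p_I^y/p_I)^aW_{X'}(y)^{1-a}+\epsilon^a\big)\Gamma. \tag{24}$$

Below, $o_\epsilon(1)$ tends to zero with $\epsilon$, uniformly in $M$ and $p$.

*Case 1: $\Gamma>\Psi$.* Take $(X,X')$ as in (7), and give the input $X$ to all messages in $I$. Then $\Psi^y=W_X(y)\Psi$, because the function $\psi$ constructed above is homogeneous of degree one. By (24), the second and third terms of (21) are multiplied by at most

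$$W_X(y)^{1-a}W_{X'}(y)^a+o_\epsilon(1)\qquad\text{and}\qquad W_X(y)^aW_{X'}(y)^{1-a}+o_\epsilon(1),$$

respectively. By (7), each factor has expected sum over $y$ at most $e^{-\theta_1}+o_\epsilon(1)$.

*Case 2: $\Gamma\le\Psi$.* Here $j\ge1$. Give the children of $I$ the inputs from Lemma III.6, and draw $X'$ from a law attaining $E_0(L-1)$. By (b), $\Psi^y\le(\psi^y/\psi+\epsilon)\Psi$. So, after summing over $y$, the first term of (21) contracts by $e^{-\theta_1}+o_\epsilon(1)$.

Up to $o_\epsilon(1)$, the expected factor for the second term is at most

$$\sum_y\Big(\frac{\psi^y}{\psi}\Big)^{1-\lambda}\Big(\frac{p_I^y}{p_I}\Big)^{a\lambda}\mathbb E\big[W_{X'}(y)^a\big]\le e^{-(1-\lambda)\theta_1-aE_0(L-1)}\le e^{-\theta_1}.$$

The first inequality is Hölder's, with weights $1-\lambda$, $a\lambda$ and $a$, which sum to one. It uses (17) and $\sum_yp_I^y=p_I$. The second follows from $a=\lambda(1-a)$ and $\theta_1<\Theta_L$.

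In each case the remaining term of (21) is $\epsilon\min\{\Psi,\Gamma\}\le\epsilon U(p)$. It contributes at most $\epsilon|\mathcal Y|U(p)$ to the sum. Hence $\mathbb E\sum_yU(p^y)\le(e^{-\theta_1}+o_\epsilon(1))U(p)$. Fixing $\epsilon$ small proves (23).

*Step 4: one code for all messages.* Apply (23) after every output history, and declare a minimizing cell at time $n$. Let $r_m$ be the left side of (20) divided by $v(m,I_0)$. Take $p_m=\alpha_m/v(m,I_0)$, where $\alpha$ is any finitely supported probability vector. By (22), the resulting code has

$$\sum_m\alpha_mr_m\le b:=K^2e^{-\theta n}.$$

For a finite set $F$ of messages, some finite mixture of codes therefore has $r_m<2b$ for all $m\in F$. Otherwise, a hyperplane separating the convex hull of the vectors $(r_m)_{m\in F}$ from this open orthant would give an $\alpha$ that violates the last display.

To pass to all messages, add a point $\infty$ to the set of cells, with cost $+\infty$. Each message has only finitely many encoding strategies, so the codes now form a compact metrizable product space. Each $r_m$ is lower semicontinuous on it. The sets of laws on codes with $\mathbb Er_m\le2b$ are thus weakly compact, and they have the finite intersection property. Any law in their intersection satisfies (20). Under it, the declaration $\infty$ has probability zero for every message and may be replaced by $I_0$. ∎

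### E. Geometric ergodicity of the closed loop

We now prove the lower bound in Theorem III.1. Fix $\rho>0$ and $0<\gamma<\min\{E_0(\rho),\Theta\}-\rho R$. Choose $\sigma>\rho$, $\theta$ and $L$ such that

$$\gamma+\sigma R<\theta<\min\{E_0(\rho),\Theta_L\}.$$

Since $\Theta_L\le E_0(L-1)$, we may lower $\rho$ to $L-1$ if it is larger. Put $\bar\sigma=\sigma L/(L-1)$.

*The tree.* Use coordinates in which $A$ is in real Jordan form, and let $\lambda_i$ be an eigenvalue of the block containing coordinate $i$. For an integer $h$, let $b_i$ be the least odd integer exceeding $\max\{1,|\lambda_i|^h\}$. Put $M=\prod_ib_i$. As $h\to\infty$, we have $M\to\infty$ and $h^{-1}\log M\to R$. Fix $h$ so large that Proposition III.7 applies and

$$\gamma+\sigma h^{-1}\log M<\theta. \tag{25}$$

The messages are the points of $\mathbb Z^d$. The cells of level $j$ are the translates of $\{m:|m_i|\le b_i^j/2\text{ for all }i\}$ by the lattice $\prod_ib_i^j\mathbb Z$. Since the $b_i$ are odd, they form an $M$-ary tree.

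For $x\in\mathbb R^d$, let $\langle x\rangle=M^k$, where $k\ge0$ is the least integer with $|x_i|\le b_i^k/2$ for all $i$. Define

$$V_0(x,j)=M^{\sigma j}\max\{1,M^{-j}\langle x\rangle\}^{\bar\sigma}.$$

We have $\langle x+x'\rangle\le M\max\{\langle x\rangle,\langle x'\rangle\}$. The $\ell$th power of the block containing coordinate $i$ has norm at most $Kb_i^{\ell/h}$. Therefore

$$V_0(x+x',j)\le K\langle x'\rangle^{\bar\sigma}V_0(x,j),\qquad V_0(A^\ell x,j+\lceil\ell/h\rceil)\le KM^{\sigma\ell/h}V_0(x,j). \tag{26}$$

If $I$ has level $j$ and center $\hat m$, then

$$V_0(m-\hat m,j)\le M^{\bar\sigma}v(m,I),\qquad\text{and}\qquad v(m,I)=V_0(m,j)\ \text{ when }\hat m=0. \tag{27}$$

*The policy.* Let $\ell_0>d$ and $\Delta>0$ be constants to be chosen. Let $g$ be the law given by Theorem III.5 for $\gamma$ and $\ell_0$. Time is divided into blocks. Between blocks, the controller remembers only an integer $j\ge0$. Let $\mathsf Z_0$ be the set of states in which no block is in progress. A block that starts with plant state $x$ proceeds as follows.

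1. The common randomness supplies a length $\ell\sim g$ and an independent dither $\upsilon$, uniform on $[0,1)^d$. Independently of $\upsilon$, it selects a code of length $\ell-d$ from Proposition III.7, where $I_0$ is the cell of level $j+\lceil\ell/h\rceil$ centered at zero.
2. The encoder computes $\chi=A^\ell x/\Delta+\upsilon$. It stores $m=\lfloor\chi\rfloor$, rounded coordinatewise, and transmits it with the code. The control is zero during these $\ell-d$ steps.
3. Let $j'$ and $\hat m$ be the level and center of the declared cell $\hat I$. In the last $d$ steps the controller adds $-\Delta(\hat m-\upsilon)$ to the final plant state, which is possible by controllability.
4. The controller keeps only $j'$, and the encoder resets its memory to zero.

During a block, the controller memory holds $j$, $\ell$, $\upsilon$, the code, the elapsed time and the outputs so far. This is a policy of the form (2), and $\tau$ is bounded from every state.

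*The rate.* Let $\tilde w_\ell=\sum_{t<\ell}A^{\ell-1-t}w_t$. The plant state $x'$ at the end of the block satisfies

$$x'/\Delta=(m-\hat m)+(\chi-m)+\tilde w_\ell/\Delta. \tag{28}$$

Whatever $x$ is, $\chi-m$ is uniform on $[0,1)^d$. Let $z^\circ\in\mathsf Z_0$ have plant state $\Delta(\chi-m)+\tilde w_\ell$ and both memories equal to zero. Given $\ell$, its law $\nu_\ell$ does not depend on the initial state. On the event $\hat I=\{m\}$ we have $z_\tau=z^\circ$.

Put $V(z)=V_0(x/\Delta,j)$ on $\mathsf Z_0$. By (26)–(28) and $v\ge1$,

$$V(z_\tau)+V(z^\circ)\le K\,v(m,\hat I)\,\langle\tilde w_\ell/\Delta\rangle^{\bar\sigma},\qquad v(m,I_0)\le KM^{\sigma\ell/h}V(z).$$

Given $\ell$, the noise $\tilde w_\ell$ is independent of $(m,\hat I)$. The coupling inequality and (20) now give

$$\begin{aligned}\|P_\ell(z,\cdot)-\nu_\ell\|_V&\le\mathbb E_z\big[(V(z_\tau)+V(z^\circ))1\{\hat I\ne\{m\}\}\,\big|\,\tau=\ell\big]\\&\le K\,\mathbb E\big[\langle\tilde w_\ell/\Delta\rangle^{\bar\sigma}\big]\,e^{-\theta\ell}M^{\sigma\ell/h}V(z).\end{aligned}$$

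The constant $K$ does not depend on $\ell$, $\ell_0$ or $\Delta$.

By (25), we can choose $\ell_0$ so that $2Ke^{-\theta\ell}M^{\sigma\ell/h}\le\frac12e^{-\gamma\ell}$ for all $\ell\ge\ell_0$. This fixes $g$. Next choose $\Delta$ so that $\mathbb E[\langle\tilde w_\ell/\Delta\rangle^{\bar\sigma}]\le2$ for the finitely many $\ell$ in the support of $g$. Dominated convergence allows this, since $\langle x\rangle$ grows polynomially and equals one near zero. Then (14) holds.

Finally, set $V(z)=\mathbb E_zV(z_\tau)$ outside $\mathsf Z_0$. This is finite, because only finitely many declarations are possible from such a state and the noise has finite moments. We have $PV=V$ outside $\mathsf Z_0$. On $\mathsf Z_0$ we have $PV\le KV$, by (14) and $\nu_\ell(V)<\infty$. Theorem III.5 shows that the policy has rate $\gamma$. Together with Propositions III.3 and III.4, this proves Theorem III.1. ∎

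## IV. An Example: Control over an Erasure Channel

We return to the setting of [2] and [3]. The plant is scalar, with $|A|>1$ and $B\ne0$. The channel has $k\ge2$ inputs. It delivers its input with probability $p\in(0,1)$ and erases it otherwise.

We now allow heavy-tailed noise. Either the noise has all moments, in which case we put $\beta=\infty$, or it has a density between two positive multiples of $(1+|w|)^{-1-\beta}$, with $\beta>0$. For $0\le\alpha<\beta$, define $\gamma_\alpha^*$ as in Definition II.2, with the added requirement $V(z)\ge|x|^\alpha$. This requirement makes moments of order $\alpha$ converge at the stated rate.

**Theorem IV.1.** *In this setting,*

$$\gamma^*_\alpha=\max\Big\{0,\ \sup_{\alpha\le\rho<\beta}\Big[-\log\Big(|A|^\rho\big(1-p+pk^{-\rho}\big)\Big)\Big]\Big\}. \tag{29}$$

*Proof.* The expression in brackets is $E_0(\rho)-\rho R$, and $R_\infty=0$.

For the upper bound, by (13) and continuity it suffices to show that $\alpha\le1/\kappa\le\beta$. If $\alpha>0$, the requirement on $V$ gives $N(r)\le2r^{1/\alpha}$, so $\alpha\le1/\kappa$. Suppose that $\beta<1/\kappa$. Then (10) holds with $\rho=\beta$. Given $z_0$, $\omega_0$ and $y_0$, the law of $z_1$ is diffuse, and its density $f$ is a translate of the noise density. Since $\int f^{1/(1+\beta)}=\infty$, we get $PV=\infty$, contrary to (4).

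For the lower bound, fix a positive $\rho\in[\alpha,\beta)$ and $0<\gamma<E_0(\rho)-\rho R$. Since $\Theta_L\to\sup E_0$, in Section III-E we may take $\sigma$ so close to $\rho$, and $L$ so large, that $\bar\sigma<\beta$. In one dimension $\langle x\rangle$ is comparable to $1+|x|$, so the construction needs only $\mathbb E|w_0|^{\bar\sigma}<\infty$.

On $\mathsf Z_0$ we have $V\ge\langle x/\Delta\rangle^\sigma$, which dominates a positive multiple of $|x|^\alpha$. Add $|x|^\alpha$ to $V$ outside $\mathsf Z_0$. The bound $PV\le KV$ survives, because for $d=1$ the control is zero at every step that does not end a block. Apply Theorem III.5 and multiply $V$ by a large constant. ∎

For Gaussian noise and $\alpha=0$, put $r=\log|A|/\log k$. The optimal rate is positive exactly when $r<p$, and it is then the binary relative entropy

$$\gamma^*=r\log\frac rp+(1-r)\log\frac{1-r}{1-p}.$$

**Remark IV.1.** The condition for geometric ergodicity in [3, Sec. IV] reads $A^2(1-p+p/(k-1)^2)<1$ in our notation. For $A=2$, $k=4$ and $p=0.7$ it fails. Theorem IV.1 shows that, with Gaussian noise, this loop can nevertheless converge by any factor per step greater than $\sqrt{0.84}\approx0.917$ in the sense of (3), and by no factor smaller than $\sqrt{0.84}$.

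**Remark IV.2.** For $\alpha=2<\beta$, the rate (29) is positive exactly when $A^2(1-p+p/k^2)<1$, which is the mean-square threshold of [5]. The capacity threshold and the mean-square threshold are thus the points at which (29) vanishes for $\alpha=0$ and $\alpha=2$.

## V. Conclusion

For linear plants controlled over discrete memoryless channels with feedback and common randomness, we showed that the sphere-packing exponent limits the rate of convergence in the $V$-norm whenever $R\ne R_\infty$. It is the optimal rate for the channels and values of $R$ in Corollary III.2. The optimal rate for general channels at low $R$, including the binary symmetric channel, remains open. So does the question of whether deterministic policies can attain the same rates.
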